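# Smoothed Analysis of Multiple-Choice Hashing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much entropy per key lets simple hash functions match random ones in multiple-choice hashing. We use the model of Mitzenmacher and Vadhan, in which each of $T$ keys has some entropy given the earlier keys. The best known sufficient amounts were $(d+1)\log T$ for balanced allocations with $d$ choices and $3\log T$ for cuckoo hashing. For pairwise independent hash functions and keys of polylogarithmic length, we show that $(2+\gamma)\log T$ gives maximum load $\ln\ln T/\ln d+O(1)$ for every fixed $d$ and $\gamma>0$, with polynomially small failure probability. The proof uses only two collision bounds, and under these bounds the coefficient $2$ is optimal. For arbitrary 2-universal families, we show that the optimal coefficients are $d$ for balanced allocations and $8/3$ for cuckoo hashing. For these families, our method adapts the reduction from smoothed to transductive learning of Bhatt, Haghtalab and Shetty.

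## 1 Introduction

Giving each key several possible locations is a basic technique in hashing and load balancing. If each of $T$ keys goes to the least loaded of $d$ random bins out of $T$, the maximum load is $\ln\ln T/\ln d+O(1)$ [ABKU99]. If keys can later be moved, two choices suffice to store them without collisions in linear space [PR04]. These results assume a random hash function, while implementations often use one that is only pairwise independent.

Mitzenmacher and Vadhan [MV08] proposed that the missing randomness comes from the data. They modelled the keys as a *block source* [CG88]: an adversary picks the distribution of each key after seeing the earlier keys, subject to a lower bound on its entropy. How well this explains practice depends on how much entropy is needed. Chung and Vadhan [CV08] asked for the optimal amounts and showed that $(d+1)\log T$ suffices for $d$ choices; see also [CMV13]. Their general theorem gives $3\log T$ for cuckoo hashing, whose randomness requirement is among the open questions in [Mit09].

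These bounds are proved by showing that the whole sequence of hash values is close to uniform given the hash function. That approach cannot give more. For a range of size $R$, it needs entropy $\log R+\log T-O(1)$ whatever the hash family [CV08]. This leaves open what the data structures themselves need, and in particular whether each extra choice must cost another $\log T$ bits.

A block source is a smoothed adaptive adversary, with collision entropy in place of a density bound. For online prediction against such adversaries, Bhatt, Haghtalab and Shetty [BHS23] gave a reduction that acts directly on regret. Using the coupling of [HRS21], they place the adaptive sequence inside a pool of independent samples and then allow a worst-case adversary within the pool. Their algorithm also hides each real sample among hallucinated ones. In this paper we carry their reduction over to hashing and use it to find the entropy that multiple-choice schemes need under 2-universal families. The pool of keys in Section 4 resembles their hallucinated samples.

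### 1.1 Main results

**Reduction to a random pool.** Theorem 3.1 bounds any cost of the hashed sequence by its worst value over subsequences of a slightly longer uniform sequence, with a few arbitrary entries inserted. The bound is useful even when the hashed sequence is far from uniform.

**Optimal entropy for 2-universal hashing.** In the exact model of [CMV13], the reduction gives coefficient $d$ for balanced allocations (Theorem 3.3). For cuckoo hashing, entropy $\frac83\log T+\omega(1)$ suffices, and $\frac83\log T-\omega(1)$ does not (Theorem 3.4).

**Entropy independent of the number of choices.** Our main result, Theorem 4.1, concerns *pair-universal* families. These include $d$ independently drawn pairwise independent functions. For keys of polylogarithmic length, entropy $(2+\gamma)\log T$ suffices for every fixed $d$. A key may therefore have far less entropy than its $d$ hash values have bits.

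| Scheme | Hash family | Previous coefficient of $\log T$ | Optimal coefficient |
|---|---|---|---|
| $d$ choices | 2-universal | $d+1$ | $d$ |
| $d$ choices, short keys | pair-universal | $d+1$, if also 2-universal | $2$ |
| Cuckoo hashing | 2-universal | $3$ | $8/3$ |

The guarantee for $d$ choices is maximum load $\ln\ln T/\ln d+O(1)$ with probability $1-T^{-\Omega(1)}$. For cuckoo hashing it is a valid placement with probability $1-o(1)$. Appendix A discusses related work.

## 2 Preliminaries

Keys $X=(X_1,\dots,X_T)$ come from a finite universe $U$. Let $D_t$ be the law of $X_t$ given $X_{<t}$.

**Definition 2.1 (Block source).** $X$ is a *block $K$-source* if $\|D_t\|_2^2\le 1/K$ for every $t$ and every history. Its entropy per key is $\log K$.

The hash function $H$ is independent of $X$. Our upper bounds treat a repeated key as a new item, and our lower bounds use distinct keys.

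**Definition 2.2 (Hash families).** A random $H:U\to[R]$ is *2-universal* if $\Pr[H(x)=H(x')]\le 1/R$ for all $x\ne x'$. A random $H=(H_1,\dots,H_d):U\to[M]^d$ is *pair-universal* if

1. $\Pr[H_i(x)=H_j(x')]\le 1/M$ for all $x\neq x'$ and all $i,j$, and
2. $(H_i,H_j):U\to[M]^2$ is 2-universal for all $i\ne j$.

Every pairwise independent map into $[M]^d$ is both 2-universal and pair-universal. Double hashing, $H_j=f+jg \bmod M$, is pair-universal when $M>d$ is prime and $f,g$ are independently drawn pairwise independent functions.

In *balanced allocations* there are $M=T$ bins. Key $x$ has choices $B(x)=\{H_1(x),\dots,H_d(x)\}$ and goes to the least loaded one, with ties going to the earliest coordinate. Let $A_\ell^t$ be the set of bins of load at least $\ell$ just before step $t$, and let $A_\ell$ be this set at the end.

In *cuckoo hashing* there are two tables of $M$ cells, and $T=\lfloor\alpha M\rfloor$ for a fixed $\alpha\in(0,1)$. Each key is an edge $H(x)\in[M]^2$ of a bipartite multigraph. A placement exists exactly when no component has more edges than vertices.

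Throughout, $d\ge2$, $\alpha$ and $\gamma\in(0,1]$ are fixed, implied constants may depend on them, and $T$ is large. We use the leftover hash lemma in the following form.

**Lemma 2.3.** Let $H:U\to[R]$ be 2-universal, let $w$ be a random measure on $U$ independent of $H$, and let $H_*w$ be its image. Then
$$\mathbb E\,\big\|H_*w-\tfrac{\|w\|_1}{R}\mathbf 1\big\|_2^2\le\mathbb E\|w\|_2^2 .$$
Hence, if $X$ is a block $K$-source and $f:[R]\to\mathbb R$ is determined by $(H,X_{<t})$ with $\|f\|_2\le b$ always, then
$$\mathbb E f(H(X_t))\le \frac1R\,\mathbb E\sum_y f(y)+\frac b{\sqrt K}.\tag{1}$$

*Proof.* Given $w$, expanding the square gives $\mathbb E\|H_*w\|_2^2\le\|w\|_2^2+\|w\|_1^2/R$. Centering subtracts $\|w\|_1^2/R$. For (1), take $w=D_t$ and apply Cauchy–Schwarz. ∎

We also use two known results on uniform hash values.

**Theorem 2.4.**

(a) [BCSV06] If $3T$ keys have independent uniform choices among $T$ bins, the maximum load is at most $\ln\ln T/\ln d+O(1)$ with probability $1-T^{-\Omega(1)}$.

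(b) [DM03] For $n$ independent uniform edges in $[M]^2$ and $k\le M$, the component of a fixed vertex has more than $k$ vertices with probability at most $\Pr[\mathrm{Bin}(n,k/M)\ge k]$.

## 3 General reduction to a random pool

Section 3.1 gives the reduction. Section 3.2 applies it to the two schemes.

### 3.1 Cost-to-cost Reduction

Let $\Psi:[R]^T\to[0,1]$ be any cost. For a pool $Z\in[R]^n$ and $s>0$, define the *transductive cost*
$$\underline\Psi(Z,s)=\max\{\Psi(y):\ \text{deleting at most $s$ entries of $y$ leaves a subsequence of $Z$}\}.$$

**Theorem 3.1.** Let $H:U\to[R]$ be 2-universal and let $X$ be a block $K$-source. Let $\delta\in(0,1]$ and $n=\lceil(1+2\delta)T\rceil$, and let $Z$ be uniform on $[R]^n$. Then
$$\mathbb E\,\Psi(H(X_1),\dots,H(X_T))\le\mathbb E\,\underline\Psi(Z,s)+\frac{TR}{4\delta Ks}+e^{-\delta^2T/12}.$$

*Proof.* Draw $H$ and an independent infinite uniform stream $Z_1,Z_2,\dots$. In round $t$, put
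$$p=H_*D_t,\qquad \eta=\sum_y\Big(p(y)-\frac{1+\delta}R\Big)_+ .$$
Read unused stream entries until the round ends, as follows.

- Accept the current entry $y$ as $Y_t$ with probability $\min\{1,Rp(y)/(1+\delta)\}$.
- If it is rejected, declare a *wildcard* with probability $\eta/(\delta+\eta)$. In that case draw $Y_t$ with probability proportional to $(p(\cdot)-(1+\delta)/R)_+$.

An entry is accepted with probability $(1-\eta)/(1+\delta)$ and yields a wildcard with probability $\eta/(1+\delta)$. It therefore ends the round with $Y_t=y$ with probability exactly $p(y)/(1+\delta)$. So $Y_t\sim p$, and the round ends in a wildcard with probability $\eta$. Draw $X_t$ from $D_t$ conditioned on $H(X_t)=Y_t$. Then $(H,X)$ has the required law.

Since $(u-c)_+\le u^2/(4c)$, Lemma 2.3 gives $\mathbb E\eta\le R/(4\delta K)$. By Markov's inequality, there are more than $s$ wildcards with probability at most $TR/(4\delta Ks)$.

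Each entry ends a round with probability $1/(1+\delta)$, whatever the past. By the Chernoff bound, $n$ entries suffice except with probability $e^{-\delta^2T/12}$. Outside these two events, $\Psi(Y)\le\underline\Psi(Z_{1:n},s)$. ∎

The pool in [BHS23] contains every point of the adaptive sequence with high probability. Allowing wildcards is what takes us below $K=TR$.

### 3.2 Bounds from the Pool

#### 3.2.1 Balanced allocations

Once few bins are heavily loaded, only a constant number of further levels can be reached.

**Lemma 3.2.** Suppose that $(H_1,\dots,H_k)$ is 2-universal and $K\ge T^{k+\gamma}$, for some $2\le k\le d$. Fix $c\in(0,\gamma/2]$. For every level $\ell$,
$$\Pr\big[|A_\ell|\le T^{1-c}\text{ and }A_{\ell+\lceil2/c\rceil}\ne\emptyset\big]=O(T^{-c/2}).$$

*Proof.* Fix a level $j$ and $0<s\le T^{1-c}$. Count the steps $t$ at which $|A_j^t|\le s$ and the first $k$ choices of $X_t$ lie in $A_j^t$. By (1), the expected count is at most
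$$T\big((s/T)^k+\sqrt{s^k/K}\big)\le2sT^{-c}.$$
When $|A_j|\le s$, this count bounds $|A_{j+1}|$. So $|A_j|\le s$ implies $|A_{j+1}|\le sT^{-c/2}$, except with probability $2T^{-c/2}$. Iterate $\lceil 2/c\rceil$ times. ∎

**Theorem 3.3.** If $H:U\to[T]^d$ is 2-universal and $K\ge T^{d+\gamma}$, then every block $K$-source has maximum load at most $\ln\ln T/\ln d+O(1)$ with probability $1-T^{-\Omega(1)}$. If $K\le T^{d-\gamma}$, some 2-universal $H$ and block $K$-source always give maximum load $\Omega(T^{\gamma/d})$.

*Proof.* Inserting one key anywhere in a sequence adds a unit vector to the final loads. To see this, suppose two load vectors differ by one extra key in bin $v$. If the smaller one sends the next key to a bin other than $v$, so does the larger. If it sends the key to $v$, the difference is again a unit vector.

Let $\ell$ be the bound in Theorem 2.4(a). If the pool has maximum load at most $\ell$, then any subsequence with at most $s$ insertions has $|A_{\ell+1}|\le s$. Apply Theorem 3.1 with $\delta=1$, $s=T^{1-\gamma/2}$ and $\Psi=\mathbf 1\{|A_{\ell+1}|>s\}$. This gives $|A_{\ell+1}|\le s$ with probability $1-T^{-\Omega(1)}$. Lemma 3.2 with $k=d$ and $c=\gamma/2$ completes the upper bound.

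For the lower bound, let $U=[q]^d$ with $q=\lceil(K+T)^{1/d}\rceil$. The inclusion $U\to[T]^d$ is injective, hence 2-universal. Sample the keys without replacement. They all go to $q$ bins. ∎

#### 3.2.2 Cuckoo hashing

**Theorem 3.4.** For every 2-universal $H:U\to[M]^2$ and every block $K$-source, a placement fails to exist with probability
$$O\big((T^{8/3}/K)^{1/3}+T^{-1/10}\big).$$
For every $K$, there are a 2-universal $H$ and a block $K$-source for which a placement exists with probability only
$$O\big((K/T^{8/3})^{1/2}+T^{-1/3}\big).$$

The exponent can be read from the reduction. There are about $z=T^3/K$ wildcards, enough to build a component on $z$ vertices. By (1), the adversary can then aim about $Tz/\sqrt K$ edges at its $z^2$ vertex pairs. This quantity equals one at $K=T^{8/3}$. The proof is in Appendix B.

## 4 Entropy Independent of the Number of Choices

The lower bound in Theorem 3.3 uses a function whose individual coordinates are poor hash functions. We now show that pair-universality removes the dependence on $d$.

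**Theorem 4.1 (Main Load Bound).** Let $H:U\to[T]^d$ be pair-universal, with $\ln|U|\le(\ln T)^{O(1)}$. Let $X$ be a block $K$-source with $K\ge T^{2+\gamma}$. With probability $1-T^{-\Omega(1)}$, the maximum load is at most
$$\frac{\ln\ln T}{\ln d}+O(1).$$

**Theorem 4.2 (Optimality).** Let $T$ be a large prime and let $8\le x\le T$ be an integer. There are a pair-universal $H$ with $|U|\le T^2$ and a block $(T^2/20)$-source for which
$$\Pr[\text{maximum load}\ge x/(2d)]\ge1/(12x^2).$$

Taking $x=\lceil\ln T\rceil$ shows that the conclusion of Theorem 4.1 fails at entropy $2\log T-O(1)$. Theorem 4.2 is proved in Appendix G.

*Remark.* When $2+\gamma<d$, the choices of even one key can be far from uniform given $H$, so Theorem 3.1 does not help. We instead draw a pool of *keys*. This pool appears only in the analysis.

### 4.1 Analysis

Define the *pressure* on bin $v$ at level $\ell$ by
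$$\lambda_\ell(v)=\sum_{t=1}^TD_t\{x:\ v\in B(x),\ B(x)\setminus\{v\}\subseteq A_\ell^t\}.$$
It bounds the total conditional probability that the load of $v$ rises from $\ell$ to $\ell+1$. If $A_\ell$ has density $a$, random hashing gives pressure $O(a^{d-1})$. We will show that nearly the same holds for most bins.

We start with what pairs of coordinates give. Let $w=\sum_tD_t$, so that $\|w\|_1=T$ and $\|w\|_2^2\le T^2/K\le T^{-\gamma}$. For $i\ne j$ define the matrix $W^{ij}(u,v)=w\{x:H_i(x)=u,\ H_j(x)=v\}$. Let $\mathcal G$ be the event that
$$\|W^{ij}-\tfrac1T\mathbf 1\mathbf 1^\top\|_F\le T^{-\gamma/4}\ \text{ for all } i\ne j,\qquad w\{x:H_i(x)=v\}\le2\ \text{ for all } i,v.$$
By Lemma 2.3 and Markov's inequality, $\Pr[\mathcal G^c]\le d^2T^{-\gamma/2}$. On $\mathcal G$, the keys choosing any one bin have total weight at most $2d$.

Call $x$ *degenerate* if $|B(x)|<d$. For a set $S$ of bins, put
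$$\varphi_S(v)=w\{x:\ v\in B(x),\text{ and $x$ is degenerate or $B(x)\setminus\{v\}$ meets $S$}\}.$$

**Lemma 4.3 (Spreading).** On $\mathcal G$, for every $S\subseteq[T]$, all but $O(T^{1-\gamma/8})$ bins $v$ satisfy $\varphi_S(v)\le d^2|S|/T+T^{-\gamma/8}$.

The proof is in Appendix C. This lemma only gives pressure $O(a)$. To reach $a^{d-1}$, we must show that a key carries almost no information about the other keys in its bins. We first bound how many keys it can carry information about at all. This is a statement about sequential probability assignment: side information can gain a full unit of log-loss in only a few rounds.

**Lemma 4.4 (Side information).** Let $\zeta,\xi$ be discrete random variables, where $\xi$ takes at most $N$ values. Let $G$ be the number of $t$ for which, at the realized values,
$$\Pr[X_t\mid X_{<t},\zeta,\xi]>e\cdot\Pr[X_t\mid X_{<t},\zeta].$$
Then $\mathbb Ee^{G/20}\le N^{1/4}$. In particular, $\mathbb EG\le5\ln N$.

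The proof is in Appendix D. The rounds counted by $G$ do not depend on $H$, provided the side information does not. Pair-universality then shows that a key rarely shares a bin with the keys it predicts.

To control the pressure on individual bins, we need to condition on $m$ keys that share a bin. Such a tuple does depend on $H$. We therefore hide it in a pool of hallucinated keys drawn independently of $H$. The pool is large enough to contain many such tuples and small enough to reveal few real keys. This yields the following lemma, proved in Appendix E.

**Lemma 4.5 (Moments of the pressure).** Fix a level $\ell$, a set $J\subseteq\{0,\dots,\ell-1\}$, thresholds $\theta_j>0$ for $j\in J$, and an integer $2\le m\le(\ln T)^{0.45}$. Put
$$a=\prod_{j\in J}e^2\theta_j,\qquad E=\{v:\lambda_j(v)>\theta_j\text{ for some }j\in J\},$$
$$\lambda^*(v)=w\{x\text{ nondegenerate}:\ v\in B(x),\ B(x)\setminus\{v\}\subseteq A_\ell\setminus E\}.$$
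For large $T$, uniformly in these choices,
$$\Pr\Big[\mathcal G\ \text{ and }\ \frac1T\sum_v\lambda^*(v)^m>6(2d\,a^{d-1})^m+T^{-\gamma/(32m)}\Big]\le T^{-\gamma/40}.$$

Since $\lambda_\ell\le\lambda^*+\varphi_E$, Lemmas 4.3 and 4.5 carry pressure bounds from lower levels to the next one. Appendix F runs this induction until $T^{1-\Omega(1)}$ bins remain. Lemma 3.2 then gives Theorem 4.1.

## 5 Conclusions and Open Problems

We found the optimal entropy coefficients for balanced allocations and cuckoo hashing under 2-universal hashing. We also showed that under pair-universal hashing the coefficient for $d$ choices is $2$, whatever $d$ is.

Several refinements remain open. Theorem 4.1 assumes short keys, and we do not know whether this is necessary. Theorem 4.2 rules out polynomially small failure probability below $2\log T$, but less entropy may suffice for failure probability $o(1)$ or for particular families. The lower bound in Theorem 3.4 uses collision entropy and a family that is not pair-universal. Can $8/3$ be lowered for two independent pairwise independent functions?

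## A Related work

The closest work is [MV08, CV08, CMV13]. The lower bounds there concern closeness to the uniform distribution and do not show that a data structure fails. Dietzfelbinger and Schellbach [DS09] showed that common universal families make cuckoo hashing fail on random key sets that are dense in the universe. Recently, [SSV26] studied the specific family of linear maps on block sources.

For worst-case keys, 5-wise independence is not enough for cuckoo hashing [CK09]. Positive results, such as [DKRT16, ADW16], use much more structure than pairwise independence. Balanced allocations with restricted choice sets were studied in [KP06, Mit14], with choices that are independent across keys.

Theorem 3.1 follows the regret-to-regret reduction of [BHS23]. Domination by a $(1+\delta)$ times longer uniform process appears in the analysis of double hashing [LM93, Mit15], and truncated rejection sampling under divergence bounds appears in [BP23]. Appendix B tracks moments of component sizes, as in [SW07]. Our use of side information is related to correlation rounding [RT12]. Appendix F is a form of the layered induction of [ABKU99].

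## B Proof of Theorem 3.4

**Upper bound.** We may assume that $\rho=T^{8/3}/K\le1$. For the graph of the first $t$ keys, let $S_k$ be the sum of the $k$th powers of the component sizes. Let $V$ be the number of vertices in components that contain a cycle.

*Step 1: the pool controls $S_2$.* Choose a constant $\delta\in(0,1]$ with $(1+2\delta)\alpha<1$. By Theorem 2.4(b), component sizes in the pool graph have exponential tails. So all of them are at most some $k_0=O(\ln T)$ with probability $1-O(1/T)$.

Consider the sum over vertices of $\min\{k_0,\text{component size}\}$. It has mean $O(M)$ and changes by $O(k_0^2)$ when one edge changes. By the bounded differences inequality, the pool graph has $S_2=O(M)$ with probability $1-O(1/T)$.

Deleting edges does not increase $S_2$. Adding $s=T^{0.45}$ edges increases it by at most $(2sk_0)^2=o(M)$. Since $TM^2/K=O(T^{1/3})$, Theorem 3.1 gives a constant $c_0$ such that
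$$\Pr[S_2>c_0M\text{ at time }T]=O(T^{-1/10}).\tag{2}$$

*Step 2: components stay small.* Put $z=T^{1/3}$, $a=\min\{\rho^{-1/3},z^{1/2}\}$ and
$$\Phi=\frac{S_3}{aM}+\frac{S_4}{z^4}+\frac Vz .$$
Let $\tau$ be the first time at which $\Phi>1$ or $S_2>c_0M$. Before $\tau$, all components have size at most $z$, so $S_5\le z^5$ and $S_7\le z^7$.

Adding an edge $(u,v)$ whose endpoints have component sizes $p,q$ causes increments
$$\Delta S_3\le3(p^2q+pq^2),\qquad\Delta S_4\le7(p^3q+pq^3),$$
$$\Delta V\le q\,\mathbf 1\{u\text{ is counted in }V\}+p\,\mathbf 1\{v\text{ is counted in }V\}+p\,\mathbf 1\{u,v\text{ are connected}\}.$$
Summing over all $M^2$ possible edges gives the following bounds.

| Increment | Sum | Sum of squares |
|---|---|---|
| $\Delta S_3$ | $6S_2S_3$ | $O(S_3S_5)$ |
| $\Delta S_4$ | $14S_2S_4$ | $O(S_3S_7)$ |
| $\Delta V$ | $2S_2V+S_3$ | $O(S_3V+S_4)$ |

Recall that $M=\Theta(z^3)$. Before $\tau$, the function $\Delta\Phi$ on $[M]^2$ therefore has average at most $14c_0\Phi/M+a/(zM)$ and $\ell_2$ norm $O(z\sqrt a)$. By (1),
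$$\mathbb E\Phi_{(t+1)\wedge\tau}\le\Big(1+\frac{14c_0}M\Big)\mathbb E\Phi_{t\wedge\tau}+\frac a{zM}+O\big(z\sqrt{a/K}\big).$$
Since $\Phi_0=O(1/a+1/z)$, iteration gives
$$\mathbb E\Phi_{T\wedge\tau}=O\big(1/a+a/z+\sqrt{a\rho}\big)=O(\rho^{1/3}+T^{-1/6}).$$
By Markov's inequality and (2), $\Pr[\tau\le T]=O(\rho^{1/3}+T^{-1/10})$.

*Step 3: no component is overfull.* The first component with more edges than vertices must be created by an edge whose endpoints are both counted in $V$. Before $\tau$ there are at most $z^2$ such edges. By (1), one of them is drawn with probability at most
$$T\big(z^2/M^2+z/\sqrt K\big)=O(T^{-1/3}+\sqrt\rho).$$

**Lower bound.** We may assume $K\ge M^2$, since a block $K$-source is also a block $K'$-source for $K'\le K$. The universe consists of a copy of $[M]^2$, called the *special* keys, and $T$ disjoint blocks of $\lceil2K\rceil$ *ordinary* keys. Let $H$ be the identity on special keys and fully random on ordinary keys. It is 2-universal.

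At step $t$ the source has a target set $Q$ of unused special keys. With probability $\sqrt{|Q|/(2K)}$ it emits a uniform element of $Q$. Otherwise it emits a uniform key from block $t$. Then $\|D_t\|_2^2\le1/K$, and all keys are distinct.

Let $z=\lceil T^{1/3}\rceil$. Starting from one vertex, the source first grows a tree of special edges with $z$ vertices on each side. When the tree has $v$ vertices, choose a side containing at least half of them. Let $Q$ consist of the edges from tree vertices on that side to non-tree vertices. Then $|Q|\ge vM/4$, so this stage has expected length at most
$$\sum_{v<2z}\sqrt{8K/(vM)}\le8\sqrt{zK/M}.$$

Next, let $Q$ consist of the unused edges between tree vertices, until two have been emitted. Here $|Q|\ge z^2/2$, so this stage has expected length at most $4\sqrt K/z$. Afterwards take $Q=\emptyset$.

Once both stages finish, $2z+1$ keys are confined to $2z$ cells and no placement exists. Their total expected length is $O(\sqrt K/T^{1/3})$. By Markov's inequality, they fail to finish within $T$ steps with probability $O(\sqrt K/T^{4/3})$. ∎

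## C Proof of Lemma 4.3

We have
$$\varphi_S(v)\le\sum_{i\ne j}(W^{ij}\mathbf 1_S)(v)+w\{x\text{ degenerate}:v\in B(x)\}.$$
On $\mathcal G$, Cauchy–Schwarz gives
$$\sum_v\big|(W^{ij}\mathbf 1_S)(v)-|S|/T\big|\le\sqrt T\cdot T^{-\gamma/4}\sqrt{|S|}\le T^{1-\gamma/4}.$$
The degenerate keys have total weight at most $\sum_{i<j}\operatorname{tr}W^{ij}\le d^2(1+\sqrt T)$. Therefore $\sum_v(\varphi_S(v)-d^2|S|/T)_+=O(T^{1-\gamma/4})$. Only $O(T^{1-\gamma/8})$ terms of this sum can exceed $T^{-\gamma/8}$. ∎

## D Proof of Lemma 4.4

Let $r_t$ and $q_t$ be the laws of $X_t$ given $(X_{<t},\zeta,\xi)$ and $(X_{<t},\zeta)$, respectively. For $r,q\ge0$ we have $\sqrt{rq}\le(r+q)/2$. If $r>eq$, the right side may be multiplied by $2\sqrt e/(1+e)<e^{-1/10}$. Hence
$$\sum_x\sqrt{r_t(x)q_t(x)}\;e^{\mathbf 1\{r_t(x)>eq_t(x)\}/10}\le1 .$$
Taking conditional expectations successively gives
$$\mathbb E\Big[e^{G/10}\prod_t\sqrt{q_t(X_t)/r_t(X_t)}\Big]\le1.$$
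Put $\pi=\Pr[\xi\mid\zeta]$, evaluated at the realized values. By Bayes' rule,
$$\prod_t\frac{q_t(X_t)}{r_t(X_t)}=\frac{\pi}{\Pr[\xi\mid X,\zeta]}\ge\pi .$$
Also $\mathbb E\pi^{-1/2}\le\sqrt N$. By Cauchy–Schwarz,
$$(\mathbb Ee^{G/20})^2\le\mathbb E[e^{G/10}\sqrt\pi]\cdot\mathbb E\pi^{-1/2}\le\sqrt N .$$
The bound on $\mathbb EG$ follows from Jensen's inequality. ∎

## E Proof of Lemma 4.5

We need one elementary martingale bound.

**Lemma E.1.** Let $F_t(i)$, for $t\le T$ and $i$ in a finite set, be events adapted to a filtration $(\mathcal F_t)$. Suppose that for each $t$ they are disjoint over $i$. Put $p_t(i)=\Pr[F_t(i)\mid\mathcal F_{t-1}]$, and suppose that $\sum_tp_t(i)\le c_i$ always. Then the probability that every $i$ occurs at some time is at most $\prod_ic_i$.

*Proof.* Let $b_t(i)=c_i-\sum_{s\le t}p_s(i)\ge0$. Let $N_t$ be the product of $b_t(i)$ over the $i$ that have not occurred by time $t$. With indices ranging over those that have not occurred by time $t-1$,
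$$\mathbb E[N_t\mid\mathcal F_{t-1}]\le\prod_ib_t(i)+\sum_ip_t(i)\prod_{i'\ne i}b_t(i')\le\prod_i(b_t(i)+p_t(i))=N_{t-1}.$$
We have $N_0=\prod_ic_i$, and $N_T=1$ if every $i$ occurs. ∎

**Step 1: the pool.** Let $L=\ln|U|$ and $n=\lceil T^{1-\gamma/(16m)}\rceil$. Given $X$, draw hallucinated keys $\tilde X_1,\dots,\tilde X_n$ independently from $w/T$. The pair $(X,\tilde X)$ is independent of $H$.

A *star* consists of a bin $v$, its centre, and an ordered tuple of $m$ distinct pool indices whose keys all choose $v$. The other choices of these keys are its *outer bins*. A star is *full* if its keys are nondegenerate and all its outer bins lie in $A_\ell\setminus E$. Put
$$\Gamma=n(n-1)\cdots(n-m+1)\,T^{1-m}\ge T^{1-\gamma/16-o(1)}.$$
On $\mathcal G$ we have
$$\mathbb E[\#\text{full stars}\mid X,H]=\frac\Gamma T\sum_v\lambda^*(v)^m,\qquad\mathbb E[\#\text{stars}\mid X,H]\le\Gamma(2d)^m.\tag{3}$$

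Let $\mathcal D$ be the event that every bin is chosen by at most $\ln^2T$ pool keys. On $\mathcal G$, a given bin is chosen at least $q$ times with conditional probability at most $(2d)^q/q!$. So $\Pr[\mathcal G\setminus\mathcal D]\le e^{-\ln^2T}$. On $\mathcal D$, each bin is the centre of at most $\Delta=(\ln T)^{2m}=T^{o(1)}$ stars.

There are never more than $T^{m+1}$ stars. Events of probability $e^{-\Omega(\ln^2T)}$ thus contribute $o(1)$ to the expected counts below.

**Step 2: the pool reveals little near its stars.** Let $r_t$ be the law of $X_t$ given $(X_{<t},\tilde X)$. Call $t$ *revealed* if $r_t(X_t)>e^2D_t(X_t)$. We use two further properties of a star.

- It is *isolated* if its keys are nondegenerate and each outer bin is chosen by exactly one pool key.
- It is *clean* if it is isolated and no outer bin lies in $B(X_t)$ for a revealed $t$.

Fix a pool index $k$. Let $r_t^{-k}$ be the law of $X_t$ given $X_{<t}$ and all pool keys except $\tilde X_k$. Every revealed $t$ lies in one of the sets
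$$I_k=\{t:r_t(X_t)>e\,r_t^{-k}(X_t)\},\qquad I_k'=\{t:r_t^{-k}(X_t)>e\,D_t(X_t)\}.$$
Lemma 4.4 gives $\mathbb E|I_k|\le5L$ and $\Pr[|I_k'|>25nL]\le e^{-nL}$. Define
$$S_k=\bigcup_{t\in I_k'}B(X_t)\ \cup\ \bigcup_{k'\ne k}B(\tilde X_{k'}),$$
$$\psi=\frac{26d^3nL}T+T^{-\gamma/8},\qquad V_k=\{v:\varphi_{S_k}(v)>\psi\}.$$
The sets $S_k$ and $V_k$ are functions of $X$, $H$ and the pool keys other than $\tilde X_k$.

Call $k$ *unlucky* if $B(\tilde X_k)$ meets $V_k$, or meets $B(X_t)$ for some $t\in I_k$. We bound the two cases separately.

- On $\mathcal G\cap\{|I_k'|\le25nL\}$, Lemma 4.3 gives $|V_k|=O(T^{1-\gamma/8})$. There, $B(\tilde X_k)$ meets $V_k$ with conditional probability $O(T^{-\gamma/8})$.
- By Cauchy–Schwarz, $\tilde X_k\in\{X_1,\dots,X_T\}$ with probability at most $\sqrt{T/K}$. Otherwise, condition on $(X,\tilde X)$, which determines $I_k$, and apply pair-universality. The second case thus has probability at most $\sqrt{T/K}+5d^2L/T$.

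Hence $\Pr[\mathcal G,\ k\text{ unlucky}]=O(T^{-\gamma/8})$. On $\mathcal D$, each index belongs to at most $d\Delta$ stars. Therefore
$$\mathbb E[\mathbf 1_{\mathcal G}\cdot\#\text{stars with an unlucky index}]\le T^{1-\gamma/8+o(1)}.\tag{4}$$

Now consider a star with centre $v$ that is not clean and has no unlucky index. It has an index $k$ such that $v\notin V_k$ and $\tilde X_k$ is one of the keys counted in $\varphi_{S_k}(v)$. Given $X$, $H$ and the other pool keys, this has probability at most $\psi/T$. So on $\mathcal G$,
$$\mathbb E[\#\text{unclean stars with no unlucky index}\mid X,H]\le\Gamma\,m(2d)^{m-1}\psi.\tag{5}$$

**Step 3: few clean stars are full.** Condition on $(H,\tilde X)$. This determines $\mathcal D$ and the isolated stars, and $X_t$ now has conditional law $r_t$ given $X_{<t}$.

Each isolated star has $(d-1)m$ distinct outer bins. Moreover, isolated stars with centres $v\ne v'$ share no outer bin. Otherwise they would share the unique pool key choosing that bin. Then $v'$ would be an outer bin of the first star, although $m\ge2$ pool keys choose it.

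For a bin $u$ and a level $j\in J$, let $F_t(u,j)$ be the event that

- step $t$ raises the load of $u$ from $j$ to $j+1$,
- $t$ is not revealed, and
- the first $t$ terms of $\lambda_j(u)$ sum to at most $\theta_j$.

For fixed $t$ these events are disjoint. The third condition is determined before step $t$. The first two together have conditional probability at most $e^2$ times the $t$th term of $\lambda_j(u)$. Thus the conditional probabilities of $F_t(u,j)$ sum over $t$ to at most $e^2\theta_j$.

If a star is clean and full, then $F_t(u,j)$ occurs at some time for every outer bin $u$ and every $j\in J$. Put $p=a^{(d-1)m}$. By Lemma E.1, any $q$ isolated stars with distinct centres are all clean and full with probability at most $p^q$.

On $\mathcal D$, split the isolated stars into at most $\Delta$ classes, each with distinct centres. For a class of size $N$, take $q=\lceil6pN+\ln^2T\rceil$. The class contains $q$ clean full stars with probability at most $\binom Nqp^q\le2^{-q}$. So on $\mathcal D$, except with probability $e^{-\Omega(\ln^2T)}$,
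$$\#\text{clean full stars}\le6p\cdot\#\text{stars}+\Delta\ln^2T.\tag{6}$$

**Step 4: conclusion.** Let $F\subseteq\mathcal G$ be the event in the lemma. It is determined by $(X,H)$. Combining (3)–(6) and dividing by $\Gamma$ gives
$$\mathbb E\Big[\mathbf 1_F\,\frac1T\sum_v\lambda^*(v)^m\Big]\le\Pr[F]\Big(6(2d\,a^{d-1})^m+m(2d)^{m-1}\psi\Big)+T^{-\gamma/20}.$$
We have $\psi=O(LT^{-\gamma/(16m)})$ and $m(m+\ln L)=o(\ln T)$. Hence $m(2d)^{m-1}\psi\le\frac12T^{-\gamma/(32m)}$ for large $T$. By the definition of $F$ and since $m\ge 2$,
$$\Pr[F]\le2T^{\gamma/(32m)-\gamma/20}\le T^{-\gamma/40}.\qquad∎$$

## F Proof of Theorem 4.1

**Parameters.** Let $y_0\ge1$ and $\kappa_*\ge\max\{d,512/\gamma\}$ be constants to be chosen. Put
$$y_i=y_0d^i,\qquad\kappa_i=(\ln T/y_i)^{1/5}.$$
Let $i^*$ be the largest $i$ with $\kappa_i\ge\kappa_*$. Then $i^*\le\ln\ln T/\ln d$ and $y_{i^*}\ge\ln T/(d\kappa_*^5)$. Set $\beta_0=1$ and, for $1\le i\le i^*$,
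$$\beta_i=\beta_{i-1}(1-d^{-i})-\frac{d+1}{\kappa_i}-\frac{2+2\ln(d+1)}{y_i}.$$
We have $\prod_{i\ge1}(1-2^{-i})>0.28$. The subtracted terms form geometric series with total $O(1/\kappa_*+1/y_0)$. We can therefore fix $y_0$ and $\kappa_*$ so that $1=\beta_0\ge\dots\ge\beta_{i^*}\ge1/4$.

Define
$$\ell_0=\lceil20d^2e^{y_0}\rceil,\qquad x_i=e^{-2-\beta_iy_i},\qquad E_i=\{v:\lambda_{\ell_0+i}(v)>x_i\}.$$
For $1\le i\le i^*$, let $J_i=\{0\le j<i:y_j\ge y_i/\kappa_i\}$. This set contains $i-1$. Apply Lemma 4.5 at level $\ell_0+i$, with threshold $x_j$ at level $\ell_0+j$ for each $j\in J_i$, and with
$$m_i=\lceil3\kappa_i^2\rceil\le4(\ln T)^{0.4}.$$
All these parameters are deterministic. With probability $1-T^{-\Omega(1)}$, the event $\mathcal G$ and all $i^*$ moment bounds hold. We work on this event.

**Induction.** We claim that
$$|E_i|\le Te^{-2\kappa_iy_i}\qquad(0\le i\le i^*).\tag{7}$$
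Note that $e^{-2\kappa_iy_i}=T^{-2/\kappa_i^4}\ge T^{-\gamma/16}$. So the exceptions in Lemma 4.3 use at most half of this allowance.

For $i=0$ we have $|A_{\ell_0}|\le T/\ell_0$ and $\lambda_{\ell_0}\le\varphi_{A_{\ell_0}}$. Since $d^2/\ell_0+T^{-\gamma/8}\le x_0$, Lemma 4.3 gives (7).

Let $i\ge1$, and write $y=y_i$, $\kappa=\kappa_i$ and $m=m_i$. For $j\in J_i$ we have $\kappa_jy_j\ge y$. So $E=\bigcup_{j\in J_i}E_j$ has density at most $ie^{-2y}\le e^{-y}$. By Lemma 4.3, all but $O(T^{1-\gamma/8})$ bins satisfy
$$\varphi_E(v)\le(d^2+1)e^{-y}.\tag{8}$$

The smallest $j_0\in J_i$ satisfies $y_{j_0}\le y(d^{-i}+d/\kappa)$. Also $(d-1)\sum_{j\in J_i}y_j=y-y_{j_0}$. Hence $a=\prod_{j\in J_i}e^{-\beta_jy_j}$ satisfies
$$a^{d-1}\le\bar a:=\exp\big(-y\,[\beta_{i-1}(1-d^{-i})-d/\kappa]\big),\qquad\text{and}\qquad\bar a\ge e^{-y}.$$
Since $\ln T=\kappa^5y$, $m\le4\kappa^2$ and $\kappa\ge512/\gamma$, we have $T^{-\gamma/(32m)}\le e^{-my}$. The moment bound therefore gives
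$$\frac1T\sum_v\lambda^*(v)^m\le7(2d\bar a)^m .$$
So all but $7e^{-3\kappa y}T$ bins satisfy
$$\lambda^*(v)\le2d\,\bar a\,e^{y/\kappa}.\tag{9}$$
A bin satisfying (8) and (9) has
$$\lambda_{\ell_0+i}(v)\le\lambda^*(v)+\varphi_E(v)\le(d+1)^2\,\bar a\,e^{y/\kappa}=x_i .$$
Since $7e^{-3\kappa y}\le\frac12e^{-2\kappa y}$, this proves (7).

**The last levels.** Let $\ell=\ell_0+i^*$ and $c_1=1/(4d\kappa_*^5)$. Then $x_{i^*}\le T^{-c_1}$ and $|E_{i^*}|\le T^{1-c_1}$. Every pressure is at most $2d$ on $\mathcal G$, so
$$\sum_v\lambda_\ell(v)\le(2d+1)T^{1-c_1}.$$

The left side bounds the sum over $t$ of the conditional probabilities that $B(X_t)\subseteq A_\ell^t$. Count the occurrences of these events for as long as that running sum is at most $(2d+1)T^{1-c_1}$. This count has expectation at most $(2d+1)T^{1-c_1}$, and on our event it bounds $|A_{\ell+1}|$. By Markov's inequality, $|A_{\ell+1}|\le T^{1-c_1/2}$ with probability $1-T^{-\Omega(1)}$.

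Finally, apply Lemma 3.2 with $k=2$ and $c=c_1/2$. With probability $1-T^{-\Omega(1)}$, the maximum load is at most
$$\ell_0+i^*+\lceil4/c_1\rceil\le\frac{\ln\ln T}{\ln d}+O(1).\qquad∎$$

## G Proof of Theorem 4.2

Let $b=\lfloor T/10\rfloor$, $U=\mathbb Z_T\times[b]$ and $N=|U|=bT$. Start from $h_j(f,g)=f+jg\bmod T$. Each $h_j$ has exactly $b$ keys per bin, and any two coordinates determine the key. Obtain $H$ in three steps.

1. With probability $p=1/(6x^2)$, take a fixed set $P$ of $s=xb$ keys and redefine every $h_j$ to be $0$ on $P$.
2. Relabel the keys by a uniform permutation.
3. Relabel the bins by an independent uniform permutation in each coordinate.

By step 3, $\Pr[H_i(u)=H_j(u')]=1/T$ for $i\ne j$ and any keys $u,u'$. By step 2, the remaining conditions can be checked by counting ordered pairs of distinct keys. The expected number of pairs colliding in a given coordinate is at most
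$$N(b-1)+p(s^2+2sb)\le N(b-1)+b^2/2\le N(N-1)/T.$$
The expected number colliding in two given coordinates is at most
$$p(s^2+2s)\le b^2/2\le N(N-1)/T^2.$$
So $H$ is pair-universal.

Sample $T$ keys uniformly without replacement. This is a block $(N-T)$-source, and $N-T\ge T^2/20$ for large $T$.

Suppose the modification in step 1 was made. The number of sampled keys in the relabelled set $P$ is hypergeometric, with mean $x$ and variance at most $x$. By Chebyshev's inequality, it is at least $x/2$ with probability at least $1-4/x\ge1/2$. All these keys have the same $d$ choices, so some bin receives at least $x/(2d)$ of them. This happens with overall probability at least $p/2=1/(12x^2)$. ∎
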